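# Oracle Inequalities and Minimax Rates for Regression Trees Built From Complex Sample Data

Claude

*Autonomous unpublished manuscript*

Toth and Eltinge (2011) proved that survey-weighted regression trees are $L^2$ consistent. Their theorem gives no rate, and it assumes that the fitted partition says little about which units were sampled. This article proves a finite-sample oracle inequality that needs only their conditions on first- and second-order inclusion probabilities and holds however the tree is grown. For a bounded response whose regression function is a tree with $K$ leaves, each involving at most $s$ of $d$ covariates, the resulting mean squared error is $\sqrt{d^sK/n}$ up to a logarithmic factor. We show that this rate is minimax, so the rate $K/n$ familiar from independent data cannot be guaranteed. Conditions on inclusion probabilities up to order $2r$ improve the rate in fixed dimension to $(K/n)^{r/(r+1)}$, which is again minimax up to logarithms. A penalized tree adapts to $K$ and $s$, and is consistent for every superpopulation with finite variance.

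KEY WORDS: Complex sample design; Inclusion probabilities; Limited independence; Model selection; Pruning; Recursive partitioning.

## 1. INTRODUCTION

Regression trees are a common way to describe how a survey variable depends on covariates. The analyst usually has the sampling weights and some control of the joint inclusion probabilities, but little else about the dependence among sampled units. We ask how accurate a tree can be guaranteed to be on this information.

The basic result is that of Toth and Eltinge (2011), who extended the consistency theory of Gordon and Olshen (1980) to complex designs. Later work treats model-assisted trees and forests (McConville and Toth 2019; Dagdoug, Goga, and Haziza 2020, 2023) and the consistency of survey-weighted forests (Toth and McConville 2024; Zou, Matabuena, and Kosorok 2025). To our knowledge, this literature contains neither an oracle inequality for the fitted tree nor a minimax lower bound.

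Much more is known for independent data. There, penalized trees with $K$ leaves satisfy oracle inequalities whose remainder is $K/n$ up to logarithms (Donoho 1997; Gey and Nédélec 2005; Chatterjee and Goswami 2021; Xu, Ghosh, and Tan 2026). Risk bounds have been carried over to designs with exponential concentration. Clémençon, Bertail, and Papa (2016) did so for classification under rejective and related designs. Han and Wellner (2021) proposed a general maximal inequality for weighted empirical processes. Popov (2026) showed that it needs a further assumption, and proved it for sub-Gaussian designs. Conditions on pairs of units give no concentration of this kind.

This article determines what such conditions do give. We bound the error of all trees simultaneously, with no restriction on the sampling fraction, the covariate distribution, or the dependence of the partition on the sample. The bound yields a pruning rule, a topic that Toth and Eltinge left open. We then prove matching lower bounds.

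An informal count explains the rates. If inclusion probabilities are controlled up to order $2r$, a box expected to hold $m$ sampled units can be wholly misrepresented with probability about $m^{-r}$. Among $n/m$ such boxes, about $K$ are misrepresented when $m^{r+1}=n/K$. These boxes can pass for leaves of the true tree, and their total mass is $Km/n=(K/n)^{r/(r+1)}$.

Two of our tools come from elsewhere. The upper bound cuts boxes into dyadic cells, as in the Rademacher–Menshov inequality and its version for partitions (see Lewko and Lewko 2012). We combine this with a moment bound for the excess loss on one cell. The lower bounds use the small sample spaces of Alon, Babai, and Itai (1986). The chance that bits with limited independence all agree was studied by Benjamini, Gurel-Gurevich, and Peled (2012), and parities are a classical hard case for learning trees (Blum et al. 1994).

Section 2 defines the estimators and recalls the theorem of Toth and Eltinge. Section 3 proves the oracle inequality, and Section 4 derives the minimax rates. Section 5 lists what remains open. The lemmas are proved in Appendix A.

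## 2. RECURSIVE PARTITIONING

The population consists of iid copies $(Y_i,\mathbf X_i,Z_i)$, $i=1,\dots,N$, of a vector $(Y,\mathbf X,Z)$ with law $\xi$. Here $\mathbf X\in\mathbb R^d$, $EY^2<\infty$, and $Z$ holds the design variables. A sample $S$ is drawn, with inclusion indicators $\delta_i$ and inclusion probabilities $\pi_i$ and $\pi_{ij}$. We write $E_p$ for expectation given the population and $E$ for expectation over both model and design. For a function $\phi$ of one unit, put
$$
P\phi=E_\xi\phi,\qquad \tilde P\phi=\frac1N\sum_{i\in S}\frac{\phi_i}{\pi_i},\qquad G\phi=\tilde P\phi-P\phi .
$$
The target is $h(\mathbf x)=E_\xi[Y\mid \mathbf X=\mathbf x]$, and errors are measured by $\|f\|^2=Pf^2$.

A *tree* $Q$ is obtained from $\mathbb R^d$ by repeatedly splitting a box according to whether $x_l\le c$. Let $K(Q)$ be its number of leaves. Its *order* $s(Q)$ is the largest number of distinct covariates used on a path from the root to a leaf. The order is at most $d$ and at most the depth.

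Fix a trimming level $\gamma>0$, and let
$$
Y^\gamma=\max\{-\gamma,\min(Y,\gamma)\},\qquad h_\gamma=E_\xi[Y^\gamma\mid\mathbf X].
$$
Then $\|h-h_\gamma\|^2\le E(|Y|-\gamma)_+^2$, which vanishes if $|Y|\le\gamma$ and always tends to zero as $\gamma\to\infty$. On a leaf $B$ of $Q$, the fitted tree is the weighted mean
$$
\tilde h_Q=\tilde P(Y^\gamma 1_B)/\tilde P(B),
$$
with $0/0=0$. Let $\Delta(Q)$ and $\Delta_\gamma(Q)$ be the squared distances from $h$ and $h_\gamma$ to the functions that are constant on each leaf.

Let $F_l$ be the distribution function of $X_l$, and define
$$
H_l(t)=P(X_l\le t)+P(X_l<t),\qquad \tilde H_l(t)=\tilde P(X_l\le t)+\tilde P(X_l<t).
$$
Write $a_l(B)\le b_l(B)$ for the endpoints of $B$ in coordinate $l$. Toth and Eltinge ask that two norms of the partition vanish. Adding the two, and dropping a normalizing factor that tends to one, gives
$$
\sum_{B\in Q}\tilde P(B)\{\tilde H_l(b_l(B))-\tilde H_l(a_l(B))\}\to0\quad\text{in probability, for each } l. \tag{1}
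$$

*Theorem 1* (Toth and Eltinge 2011, Proposition 1). Let $d$ be fixed and let $Q$ be grown from a sample of size $n$. Suppose that $\gamma\to\infty$, $k/n\to0$ and $\gamma n^{1/2}/k\to0$, and that

1. $(N\min_i\pi_i)^{-1}=O(n^{-1})$ and $\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|=O(n^{-1})$;
2. $E_p[\delta_i\delta_j\mid Q]=\pi_{ij}+O_p(n^{1/2}\gamma^{-1}k^{-1})$ uniformly in $i,j$;
3. $N/n=O(n^{1/2}\gamma^{-1})$;
4. (1) holds, and the weighted share of leaves with fewer than $k$ sampled units tends to zero.

Then $\tilde h_Q$, set to zero on leaves with at most $k$ sampled units, is $L^2$ consistent for $h$.

Assumptions 2 and 4 concern the output of the algorithm, and assumption 2 is particularly hard to check. Our main result keeps only assumption 1.

## 3. COMPLEX SAMPLE DATA

### 3.1 Conditions

Fix an integer $r\ge1$, a constant $\kappa\ge1$, and a number $n$ with $2\le n\le N$. Ordinarily $n$ is the sample size or its expectation. Put $\eta_i=\delta_i/\pi_i-1$. We assume that the following hold with $\xi$-probability one.

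**Condition A.** $\pi_i\ge n/(\kappa N)$ for every $i$.

**Condition B($r$).** For $2\le j\le 2r$ and distinct units $i_1,\dots,i_j$,
$$
|E_p[\eta_{i_1}\cdots\eta_{i_j}]|\le\kappa n^{-j/2}.
$$

Conditions A and B(1) are assumption 1 of Theorem 1 with a nonrandom constant. Conditions on third- and fourth-order inclusion probabilities are common in survey asymptotics (Breidt and Opsomer 2000; Boistard, Lopuhaä, and Ruiz-Gazen 2017). Poisson sampling satisfies B($r$) for every $r$.

When $r=1$, all our upper bounds remain valid if B(1) is weakened to
$$
\max_i\frac1N\sum_{j\ne i}\left|\frac{\pi_{ij}}{\pi_i\pi_j}-1\right|\le\frac\kappa n, \tag{2}
$$
which permits strong dependence within small clusters or strata.

Below, $C$ denotes a constant depending only on $r$ and $\kappa$. With $J=\lceil\log_2n\rceil$, define the *complexity* of a tree with $K$ leaves and order $s$ by
$$
\rho(Q)=\rho_{K,s}=(2J)^s\,d^{s/(r+1)}\,(K/n)^{r/(r+1)}. \tag{3}
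$$

### 3.2 Preliminary Results on Boxes

In this subsection $|Y|\le1$. We begin with a single function.

*Lemma 1.* If $\phi$ is fixed, $|\phi|\le1$ and $v=P\phi^2$, then
$$
E|nG\phi|^{2r}\le C\{nv+(nv)^r\}.
$$

To allow for atoms in the law of $\mathbf X$, attach to each unit independent uniform variables $V_1,\dots,V_d$, independent of the population and the sample. They are used only in the proofs. Put
$$
R_l=F_l(X_l-)+V_l\{F_l(X_l)-F_l(X_l-)\}.
$$
Then $R_l$ is uniform on $(0,1]$ and $X_l=F_l^{-1}(R_l)$ almost surely (Rüschendorf 2009). Hence, almost surely,
$$
X_l\le c\iff R_l\le F_l(c)\qquad\text{for all } c. \tag{4}
$$

A *cell of order* $t\ge0$ is a set $D\subset(0,1]^d$ that restricts each of $t$ coordinates of $\mathbf R$ to an interval $((i-1)2^{-j},i2^{-j}]$. The level $j\in\{1,\dots,J\}$ may differ between coordinates. The cells do not depend on the sample.

For a constant or a function $f$ of $\mathbf R$ with $|f|\le1$, define the excess loss
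$$
\ell_f=(Y-f)^2-(Y-h)^2 .
$$
It satisfies $|\ell_f|\le4$, $|\ell_f|\le4|f-h|$, and $P(\ell_f1_D)=P\{(f-h)^21_D\}$. Set
$$
M_D=\begin{cases}\displaystyle\sup_{|c|\le1}\Big\{|G(\ell_c1_D)|-\tfrac12P(\ell_c1_D)\Big\}_+, & P(D)>1/n,\\[2mm] 6\{\tilde P(D)+P(D)\}, & P(D)\le1/n.\end{cases}
$$
In both cases,
$$
|G(\ell_c1_D)|\le\tfrac12P(\ell_c1_D)+M_D\qquad\text{for all }|c|\le1. \tag{5}
$$

*Lemma 2.* Every cell satisfies $EM_D^{r+1}\le Cn^{-r}P(D)$.

This bound is linear in $P(D)$, so it can be summed over a grid however fine the grid is. That leads to a bound for all trees at once.

*Lemma 3.* There is a random variable $W\ge0$ with $EW^{r+1}\le C$ such that, almost surely,
$$
|G\ell_f|\le\tfrac12\|f-h\|^2+W\rho(Q)
$$
for every tree $Q$ and every $f$ that is constant on its leaves with $|f|\le1$.

### 3.3 The Penalized Estimator

Let $\mathcal Q$ be a nonempty family of trees, which may depend on the sample in any way. For $\lambda\ge0$, choose
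$$
\hat Q\in\operatorname*{argmin}_{Q\in\mathcal Q}\ \big\{\tilde P(Y^\gamma-\tilde h_Q)^2+\lambda\gamma^2\rho(Q)\big\},\qquad \hat h=\tilde h_{\hat Q}. \tag{6}
$$
The criterion takes finitely many values below any bound, so a minimizer exists. We assume that trees are chosen measurably. If $\mathcal Q$ consists of the subtrees of a grown tree, (6) is a pruning rule. It replaces the linear penalty of Breiman et al. (1984) by one that is concave in the number of leaves.

The following is our main result.

*Proposition 1.* Assume Conditions A and B($r$).

(a) There is a random variable $W\ge0$ with $EW^{r+1}\le C$ such that, almost surely, every tree $Q$ satisfies
$$
\|\tilde h_Q-h_\gamma\|^2\le3\Delta_\gamma(Q)+4\gamma^2W\rho(Q).
$$

(b) For any family $\mathcal Q$ and any $\lambda>0$, with probability at least $1-C\lambda^{-(r+1)}$,
$$
\|\hat h-h_\gamma\|^2\le\inf_{Q\in\mathcal Q}\{3\Delta_\gamma(Q)+4\lambda\gamma^2\rho(Q)\}.
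$$

(c) If $\mathcal Q$ consists of all trees with at most $K$ leaves and order at most $s$, and $\lambda=0$, then
$$
E\|\hat h-h_\gamma\|^2\le3\inf_{Q\in\mathcal Q}\Delta_\gamma(Q)+C\gamma^2\rho_{K,s}.
$$

*Proof.* Replacing $Y$ by $Y^\gamma/\gamma$, we may assume that $|Y|\le\gamma=1$. Take $W$ from Lemma 3; it does not depend on $\mathcal Q$ or $\lambda$.

Fix $Q\in\mathcal Q$, and let $f$ be the best approximation to $h$ that is constant on its leaves. We can take $|f|\le1$, and $P\ell_f=\Delta(Q)$. Weighted leaf means minimize the weighted sum of squares, so (6) gives
$$
\tilde P\ell_{\hat h}+\lambda\rho(\hat Q)\le\tilde P\ell_f+\lambda\rho(Q).
$$
By Lemma 3,
$$
\tilde P\ell_{\hat h}\ge\tfrac12\|\hat h-h\|^2-W\rho(\hat Q),\qquad \tilde P\ell_f\le\tfrac32\Delta(Q)+W\rho(Q).
$$
Therefore
$$
\|\hat h-h\|^2\le3\Delta(Q)+2(W+\lambda)\rho(Q)+2(W-\lambda)\rho(\hat Q). \tag{7}
$$
Part (a) is (7) with $\mathcal Q=\{Q\}$. Part (b) is (7) on the event $W\le\lambda$, whose complement has probability at most $C\lambda^{-(r+1)}$ by Markov's inequality. For (c), bound both complexities by $\rho_{K,s}$ and take expectations. ∎

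Part (b) needs no knowledge of the size or order of the best tree. The next result relates the proposition to Theorem 1.

*Corollary 1.* Let $d$, $\xi$ and $\kappa$ be fixed, let $n\to\infty$, and assume Conditions A and B(1).

(a) If $\mathcal Q$ is the family of all trees, $\gamma=\log n$ and $\lambda=(\log n)^2$, then $E\|\hat h-h\|^2\to0$.

(b) Let $Q$ be any sample-dependent tree that has at most $n/k$ leaves and satisfies (1). If $\gamma\to\infty$ and $\gamma^4(\log n)^{2d}/k\to0$, then $E\|\tilde h_Q-h\|^2\to0$.

Part (a) gives consistency without assumptions 2–4 of Theorem 1. Part (b) removes assumptions 2 and 3 for the trees of Toth and Eltinge, whose algorithm keeps at least $k$ sampled units in each leaf. It covers their example $\gamma=\log n$, $k=n^\alpha$, and extends it from $\alpha>1/2$ to $\alpha>0$. It does not cover the fastest-growing trimming levels that Theorem 1 allows.

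*Proof.* (a) Since $\|\hat h-h_\gamma\|^2\le4\gamma^2$, Proposition 1(b) gives, for each fixed tree $Q$,
$$
E\|\hat h-h_\gamma\|^2\le3\Delta_\gamma(Q)+4\lambda\gamma^2\rho(Q)+C\gamma^2\lambda^{-2}\to3\Delta(Q).
$$
Step functions on finite grids are dense in $L^2$, and every such grid is a tree. Hence $\inf_Q\Delta(Q)=0$. Also $\|h_\gamma-h\|\to0$.

(b) Here $\gamma^2\rho(Q)$ is bounded by a nonrandom sequence tending to zero, and $\Delta_\gamma(Q)^{1/2}\le\Delta(Q)^{1/2}+\|h-h_\gamma\|$. Since $\Delta(Q)\le\|h\|^2$, Proposition 1(a) reduces the claim to $\Delta(Q)\to0$ in probability.

On each leaf $B$, define
$$
w=(2d)^{-1}\sum_l\{H_l(b_l(B))-H_l(a_l(B))\}\in[0,1].
$$
Lemma 1 and the usual Glivenko–Cantelli argument give $\tilde P1\to1$ and $\sup_t|\tilde H_l(t)-H_l(t)|\to0$ in probability. So (1) implies $\tilde Pw\to0$ in probability. Apply Lemma 3 to the response $Y\equiv0$ and $f=\sqrt w$, for which $\ell_f=w$. It gives
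$$
Pw\le2\tilde Pw+2W\rho(Q)\to0\quad\text{in probability.}
$$

Almost surely $X_l=F_l^{-1}(H_l(X_l)/2)$, so $h$ is a function of $\mathbf H=(H_l(X_l))_{l\le d}$. Given $\epsilon>0$, choose a Lipschitz $g$ with $\|h-g(\mathbf H)\|\le\epsilon$. On each leaf, $g(\mathbf H)$ oscillates by at most $Lw$, where $L$ depends only on $g$ and $d$. Thus $\Delta(Q)^{1/2}\le\epsilon+L(Pw)^{1/2}$, which completes the proof. ∎

## 4. APPLICATION: MINIMAX RATES

We now show that the powers in (3) are forced by the design conditions. Fix $n,N,K$ and $1\le s\le d$, and define
$$
\mathcal R_r=\sup_{\text{design}}\ \inf_{\check h}\ \sup_{\xi}\ E\|\check h-h\|^2 .
$$
The outer supremum runs over laws of $(\mathbf X,Z)$ and designs based on $Z_1,\dots,Z_N$ that satisfy Conditions A and B($r$). The inner one runs over conditional laws of $Y$ given $(\mathbf X,Z)$ such that $|Y|\le1$ and $h$ is constant on the leaves of a tree with at most $K$ leaves and order at most $s$. Besides the sample, the estimator $\check h$ may use the complete design, the law of $(\mathbf X,Z)$, and $(\mathbf X_i,Z_i)$ for every population unit.

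Proposition 1(c), whose estimator uses none of this extra information, gives
$$
\mathcal R_r\le C(2J)^s\,d^{s/(r+1)}(K/n)^{r/(r+1)}. \tag{8}
$$

*Proposition 2.* Let $N\ge12n\log(16n)$. There is $c>0$, depending only on $r$ and $s$, such that the following hold.

(a) If $K\ge2^{s+1}$, then $\mathcal R_1\ge c\min\{1,(d^sK/n)^{1/2}\}$.

(b) If $K\ge2^s$ and $d\ge2s(8n)^{r/s}$, then $\mathcal R_r\ge1/4$.

(c) If $K\ge3$, then $\mathcal R_r\ge c\min\{1,(K/n)^{r/(r+1)}\}$.

In each case the design can be chosen to have exactly the inclusion probabilities of Bernoulli sampling at rate $n/N$, up to order $2r$.

Fix $s$ and ignore logarithms. Under the design conditions of Toth and Eltinge, (8) and (a) identify the minimax rate as $\sqrt{d^sK/n}$, jointly in $n$, $K$ and $d$. By (c), the rate in fixed dimension is $(K/n)^{r/(r+1)}$ for every $r$, so no condition of fixed order recovers $K/n$.

Part (b) limits the number of covariates. For fixed $K\ge2^s$, uniform consistency is possible when $d=o\{n^{r/s}/(\log n)^{r+1}\}$ and impossible when $d\ge2s(8n)^{r/s}$. With independent data, $\log d=o(n)$ is enough.

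### 4.1 Least Favorable Designs

We call the value of $Z$ the *type* of a unit. Our designs hide about half of the types while leaving the low-order inclusion probabilities unchanged.

*Lemma 4.* Let $N\ge12n\log(16n)$, and let $Z$ be uniform on a finite set $\mathcal Z$ with $|\mathcal Z|\ge4n$. Let $e:\mathcal Z\to\mathbb F_2$ be a random function, independent of the population, whose values are $2r$-wise independent fair bits. There are an event $\Omega$, determined by $Z_1,\dots,Z_N$ and of probability at least $1/2$, and a design that uses only the $Z_i$, $e$ and independent randomization, such that:

1. given the population, the $\delta_i$ are $2r$-wise independent with mean $n/N$;
2. on $\Omega$, every sampled unit has $e(Z_i)=0$.

Such a design satisfies Conditions A and B($r$) with $\kappa=1$. The next lemma is the classical source of the function $e$.

*Lemma 5* (see Alon, Babai, and Itai 1986). For $q=2^m\ge2$, let $\mathcal B_q$ be the $\mathbb F_2$-linear space of functions
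$$
\tau\mapsto\varepsilon+\operatorname{Tr}(\alpha_1\tau+\alpha_2\tau^3+\dots+\alpha_r\tau^{2r-1}),\qquad\tau\in\mathbb F_q,
$$
with $\varepsilon\in\mathbb F_2$ and $\alpha_j\in\mathbb F_q$. Then $|\mathcal B_q|\le2q^r$, and the values of a uniformly chosen member are $2r$-wise independent fair bits.

*Proof of Proposition 2.* In each part we fix the law of $(\mathbf X,Z)$ and the design, and bound the average risk under a prior on the response.

Parts (a) and (b) share one argument. Let $\mathbf X$ be a function of $Z$. Let $\mathcal C$ be a linear space of functions $\mathcal Z\to\mathbb F_2$ that contains the constants and whose uniformly chosen member $e$ meets the hypothesis of Lemma 4. Fix a function $g_0$, and draw $g$ uniformly from $g_0+\mathcal C$, independently of everything else. Put $Y=(-1)^{g(Z)}$, with regression function $h_g$.

Let $g'=g+e$. The pairs $(g,e)$ and $(g',e)$ have the same law, and on $\Omega$ they produce the same observed data. So the average risk of any estimator is at least
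$$
\tfrac12E\big[1_\Omega\{\|\check h-h_g\|^2+\|\check h-h_{g'}\|^2\}\big]\ge\tfrac14\Pr(\Omega)\,E\|h_g-h_{g'}\|^2 .
$$
The functions $g$ and $g'$ are independent. Also $h_g$ has mean zero, because $\mathcal C$ contains the constants. The average risk is therefore at least
$$
\tfrac14E\|h_g\|^2. \tag{9}
$$

(a) Put $K'=\lfloor K/2^{s+1}\rfloor$ and $m=\lfloor\log_2(d/s)\rfloor$. Let $b\ge0$ be the least integer with $K'2^{sm}4^b\ge4n$. The types are
$$
z=(j,v,u,w),\qquad 1\le j\le K',\quad v,w\in\mathbb F_2^b,\quad u=(u_1,\dots,u_s)\in(\mathbb F_2^m)^s.
$$
Let $\mathcal C$ consist of the functions
$$
z\mapsto\varepsilon_j+\sum_{t=1}^s\alpha_t\cdot u_t+\beta_j\cdot v+\theta_j\cdot w,
$$
and take $g_0(z)=v\cdot w$. Evaluation at two distinct types gives two distinct nonzero linear forms in the coefficients. Hence a uniform member of $\mathcal C$ has pairwise independent fair values.

Number the pairs $(j,v)$ by an integer $I$. Define $s2^m\le d$ covariates
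$$
X_{t,\alpha}=2I+\alpha\cdot u_t,\qquad 1\le t\le s,\quad\alpha\in\mathbb F_2^m,
$$
reading each bit as the integer 0 or 1. Any remaining covariates are constant. Then $\mathbf X$ is a one-to-one function of $(j,v,u)$. If $g-g_0$ has the coefficients displayed above, averaging over $w$ gives
$$
h_g=1\{v=\theta_j\}\,(-1)^{\varepsilon_j+\beta_j\cdot v+\sum_t\alpha_t\cdot u_t},\qquad\|h_g\|^2=2^{-b}.
$$

This function belongs to the class. Splits on $X_{1,\alpha_1}$ isolate the $K'$ values of $I$ with $v=\theta_j$, and leave at most $K'+1$ other leaves. Each isolated value is then divided into $2^s$ leaves by the splits $X_{t,\alpha_t}\le2I$, $t=1,\dots,s$. The tree has order at most $s$ and at most $K'2^s+K'+1\le K$ leaves.

Finally, either $b=0$ or $4^{-b}>K'2^{sm}/(16n)$. Since $K'\ge K/2^{s+2}$ and $2^m\ge d/(2s)$, the claim follows from (9).

(b) Choose $q=2^m\in[4n,8n)$, and take $\mathcal Z=\mathbb F_q$, $\mathcal C=\mathcal B_q$ and $g_0=0$. The members of $\mathcal B_q$ with $\varepsilon=0$ form a space of dimension at most $rm$. Write it as a sum of $s$ subspaces of dimension at most $\lceil rm/s\rceil$, and use every member of every subspace as a binary covariate. This takes at most $2sq^{r/s}\le d$ covariates, and the rest are constant.

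Each $g\in\mathcal C$ is a constant plus a sum of $s$ covariates modulo 2. Thus $h_g=(-1)^g$ is a tree of depth at most $s$ with $\|h_g\|=1$, and (9) applies.

(c) Put $K'=\lfloor(K-1)/2\rfloor$. Let $q\ge2$ be the least power of two with $2K'q^{r+1}\ge4n$, and put $L=2q^r$. The types are $(j,v,\tau)$ with $1\le j\le K'$, $1\le v\le L$ and $\tau\in\mathbb F_q$. Call $(j,v)$ a *region* in *group* $j$. The covariate $X_1$ numbers the regions, and the other covariates are constant. Apply Lemma 4 with $e(j,v,\tau)=e_{jv}(\tau)$, where the $e_{jv}$ are independent and uniform on $\mathcal B_q$.

Let $\mathcal B_q^+$ consist of those $g\in\mathcal B_q$ that equal 1 on a fraction $p(g)\ge1/2$ of $\mathbb F_q$. It contains at least half of $\mathcal B_q$, since $\mathcal B_q$ is closed under adding 1.

The prior is as follows. Independently in each group, with probability $1/2$ no region is active, and otherwise one uniformly chosen region is active. Independently, every region receives a uniform pattern $g_{jv}\in\mathcal B_q^+$. On an active region, $Y=1$. On an inactive region,
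$$
Y=\begin{cases}1,& g_{jv}(\tau)=0,\\ -\{1-p(g_{jv})\}/p(g_{jv}),& g_{jv}(\tau)=1.\end{cases}
$$
Then $|Y|\le1$, and $h$ is the indicator of the active regions. This is a tree of order at most one with at most $2K'+1\le K$ leaves.

Fix a region $(j,v)$. Condition on the $Z_i$, on $e$ and $S$, on the active regions of the other groups, and on the patterns of all other regions. Suppose that $\Omega$ holds and $e_{jv}\in\mathcal B_q^+$, which happens with probability at least $1/4$. Consider two disjoint events:

- region $(j,v)$ is active;
- group $j$ has no active region, and $g_{jv}=e_{jv}$.

Each has conditional probability at least $1/(2L)$. Under both, every sampled unit of the region has $Y=1$, and all responses outside the region agree. So the estimator takes the same value $x$ on the region under both events, whereas $h$ equals 1 under the first and 0 under the second. The conditional mean squared error on the region is at least
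$$
\{(x-1)^2+x^2\}/(2L)\ge1/(4L).
$$
Averaging over regions gives $\mathcal R_r\ge1/(16L)$. Since $q\le\max\{2,\,2(2n/K')^{1/(r+1)}\}$ and $K'\ge K/4$, the claim follows. ∎

## 5. DISCUSSION

The usual conditions on first- and second-order inclusion probabilities are enough to control every regression tree fitted to the sample. The guarantee they provide is polynomially weaker than the one for independent data, and no other estimator can close the gap. Accordingly, the penalty that we can justify under these conditions grows like the square root of the number of leaves.

Several questions remain. The upper and lower bounds differ by a factor of order $(\log n)^s$. For $r\ge2$ we have found the rate in fixed dimension and the dimension at which consistency is lost, but not the rate between these regimes. The lower bounds use designs of random size with $N\ge12n\log(16n)$. They describe the worst design that the conditions permit, and a particular design or a smooth regression function may allow faster rates. Finally, when (6) is used for pruning, it competes only with subtrees of the grown tree. Bounding the approximation error of a greedy algorithm is a separate problem.

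## APPENDIX A: PROOFS OF THE LEMMAS

### Proof of Lemma 1

Write
$$
nG\phi=\frac nN\sum_{i=1}^N\eta_i\phi_i+\frac nN\sum_{i=1}^N(\phi_i-P\phi),\qquad x=\frac nN\sum_{i=1}^N\phi_i^2 .
$$
We first treat the design term, given the population. Since $\eta_i$ takes at most two values, for $m\ge2$ we have $\eta_i^m=\alpha_{im}+\beta_{im}\eta_i$, where
$$
\alpha_{im}=E_p\eta_i^m,\qquad\beta_{im}=\pi_i\{(\pi_i^{-1}-1)^m-(-1)^m\}.
$$
Both coefficients are at most $2\pi_i^{1-m}\le2(\kappa N/n)^{m-1}$ in absolute value.

Expand the $2r$th power of the design term, and group the products by which indices coincide. Suppose that $b_1$ units occur once and $b_2$ units occur with multiplicities $m_1,\dots,m_{b_2}\ge2$. After the substitution above, every term is a multiple of a product of $j$ distinct $\eta_i$, with $b_1\le j\le 2r$. Condition B($r$) and $E_p\eta_i=0$ therefore bound the absolute value of the mixed moment by
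$$
Cn^{-b_1/2}\prod_{t=1}^{b_2}(N/n)^{m_t-1}.
$$

Now sum over the units. An index occurring once contributes at most $(n/N)n^{-1/2}\sum_i|\phi_i|\le x^{1/2}$. An index occurring $m\ge2$ times contributes at most $(n/N)\sum_i|\phi_i|^m\le x$. Since $1\le b_1/2+b_2\le r$,
$$
E_p\Big(\frac nN\sum_i\eta_i\phi_i\Big)^{2r}\le C(x+x^r).
$$
For $r=1$, this also follows from Condition A and (2), using $2|\phi_i\phi_j|\le\phi_i^2+\phi_j^2$. The design conditions enter our upper bounds only through this inequality.

The units are iid, $|\phi|\le1$ and $n\le N$. Expanding in the same way gives $Ex=nv$ and
$$
Ex^r\le C\sum_{b=1}^r(n/N)^r(Nv)^b\le C\sum_{b=1}^r(nv)^b .
$$
In the model term, products in which some index occurs once have mean zero. Its $2r$th moment is thus at most $C\sum_{b=1}^r(n/N)^{2r}(Nv)^b\le C\sum_{b=1}^r(nv)^b$. Combining the bounds proves the lemma. ∎

### Proof of Lemma 2

Put $p=P(D)$. We show that $E(nM_D)^{r+1}\le Cnp$.

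Suppose first that $np\le1$, and let $y=n\tilde P(D)$. Then $Ey=np$, and Lemma 1 gives $Ey^{2r}\le Cnp$. The claim follows from $y^{r+1}\le y+y^{2r}$.

Now suppose that $np>1$. Put
$$
\bar h=P(h1_D)/p,\qquad v=P\{(h-\bar h)^21_D\},
$$
and define
$$
T=1+\frac{n|G(\ell_{\bar h}1_D)|}{\sqrt{1+nv}}+\frac{2n\{|G1_D|+|G(Y1_D)|\}}{\sqrt{np}} .
$$
Lemma 1, applied to $\ell_{\bar h}1_D/4$, $1_D$ and $Y1_D$, gives $ET^{2r}\le C$.

For $|c|\le1$, let $u=nP(\ell_c1_D)$. Then
$$
u=nv+np(c-\bar h)^2\le4np,\qquad \ell_c=\ell_{\bar h}+(c-\bar h)(c+\bar h-2Y).
$$
It follows that $n|G(\ell_c1_D)|\le T\sqrt{1+u}$, and hence
$$
nM_D\le\sup_{0\le u\le4np}\{T\sqrt{1+u}-u/2\}.
$$
The right side is at most $T\sqrt{5np}$. It is also at most $(T^2+1)/2\le T^2$. Using the first bound twice and the second $r-1$ times gives
$$
(nM_D)^{r+1}\le5np\,T^{2r}.
$$
Take expectations. ∎

### Proof of Lemma 3

Let $t(D)$ be the order of the cell $D$, and define $W_0\ge0$ by
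$$
W_0^{r+1}=n^r\sum_D(dJ)^{-t(D)}M_D^{r+1}.
$$
The cells of order $t$ form $\binom dtJ^t$ partitions of $(0,1]^d$, one for each choice of coordinates and levels. By Lemma 2,
$$
EW_0^{r+1}\le C\sum_{t=0}^d\binom dt d^{-t}\le3C.
$$

Fix a tree with $K$ leaves and order $s$, and a function $f$ as in the lemma. By (4), each split can be written as $R_l\le a$. Round every threshold $a$ up to a multiple of $2^{-J}$, keep the leaf values, and call the resulting function $f^*$.

A point follows the same path in both trees unless one of its coordinates lies between a threshold and its rounded value. So $f=f^*$ outside the union of a family $\mathcal S$ of at most $K-1$ cells, each of order one and mass $2^{-J}\le1/n$. Since $|\ell_f-\ell_{f^*}|\le4$, the definition of $M_D$ for small cells gives
$$
|G\ell_f|-\tfrac12P\ell_f\le|G\ell_{f^*}|-\tfrac12P\ell_{f^*}+\sum_{D\in\mathcal S}M_D .
$$

An interval $(a,b]\subset(0,1]$ with endpoints on the grid is a disjoint union of at most $2J$ dyadic intervals of levels $1,\dots,J$. Each leaf of the rounded tree is therefore a disjoint union of at most $(2J)^s$ cells of order at most $s$. Let $\mathcal D$ be the resulting partition into cells. Summing (5) over $\mathcal D$ gives
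$$
|G\ell_f|-\tfrac12\|f-h\|^2\le\sum_{D\in\mathcal D}M_D+\sum_{D\in\mathcal S}M_D .
$$

The right side has at most $2K(2J)^s$ terms, and no cell occurs more than twice. All its cells have order at most $s$, since $\mathcal S$ is empty when $s=0$. By Hölder's inequality it is at most
$$
\{2K(2J)^s\}^{r/(r+1)}\{2(dJ)^sn^{-r}W_0^{r+1}\}^{1/(r+1)}\le2W_0\,\rho_{K,s}.
$$
Take $W=2W_0$. ∎

### Proof of Lemma 4

Let $N_z$ be the number of units of type $z$. Put $t=N/(2n)$ and $\Omega=\{\max_zN_z\le t\}$, and write $m=|\mathcal Z|$. We have $E2^{N_z}\le\exp(N/m)$, and $m\{\exp(N/m)-1\}$ decreases in $m$. Markov's inequality and $m\ge4n$ give
$$
\Pr(\Omega^c)\le\frac{m\{\exp(N/m)-1\}}{2^t-1}\le8n\,2^{-t}\exp(t/2)\le8n\exp(-t/6)\le\frac12 .
$$

Off $\Omega$, use Bernoulli sampling at rate $n/N$. On $\Omega$, let $p_z$ be the law of a Bernoulli sample at that rate from the units of type $z$, and let $p_0$ be the point mass at the empty sample. Then
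$$
p_z(\emptyset)\ge1-nN_z/N\ge1/2,
$$
so $2p_z-p_0$ is a probability law. Given $e$, sample the types independently, using $p_0$ if $e(z)=1$ and $2p_z-p_0$ if $e(z)=0$. The second assertion is immediate.

Any $2r$ units belong to at most $2r$ types, whose bits are independent and fair. After averaging over $e$, the samples from these types are independent with laws $p_z$. This proves the first assertion. ∎

### Proof of Lemma 5

The bound on the size is clear. If independence fails, there is a nonempty set $A\subset\mathbb F_q$ with $|A|\le2r$ on which every member of $\mathcal B_q$ sums to zero. The constant function and the nondegeneracy of the trace form then give $\sum_{\tau\in A}\tau^j=0$ for $j=0$ and for all odd $j<2r$, where $0^0=1$. Squaring extends this to all $0\le j<2r$. This contradicts the invertibility of the Vandermonde matrix $(\tau^j)_{\tau\in A,\ 0\le j<|A|}$. ∎
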